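# The stack of Recursive PCA as a single projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Recursive PCA, a linear recurrent network stores its inputs and recovers them in reverse order with the transposed weights. Voegtlin (2005) showed that the one-step reconstruction error is $1-\alpha$ times the discounted error on the whole past, where $\alpha$ is the gain. We give a short proof of this identity for every weight matrix with orthonormal rows. Storing and recovering the entire discounted past is one orthogonal projection, so the identity follows from two uses of Pythagoras' theorem. We also prove a corrected form of Voegtlin's other theorem, on the speed of the learning target, and show why a correction is needed.

*Keywords:* Recursive PCA; Recurrent neural network; Reconstruction error; Orthogonal projection; Logical stack

## 1. Introduction

A recurrent network summarizes a history of unbounded length in a state of fixed size (Elman, 1990). When the network is linear, one can ask exactly how much of that history the state retains (White, Lee, & Sompolinsky, 2004). Voegtlin (2005) studied this question for a network trained with the rule of Oja (1989). His central result is the identity $E=(1-\alpha)E_\alpha$. It says that an error $E$, which involves a single time step, measures the quality of all reconstructions of the past.

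The only proof we know is the original one. It compares the errors at two consecutive depths of the stack through a nine-term expansion, and then substitutes the resulting lemma into itself infinitely often. The remainder of this substitution is dropped without an argument, although it is not obviously small.

Other lines of work treat the history as one vector. Sperduti (2006) did so to construct exact encoders for finite sequences, and Carta, Sperduti, and Bacciu (2020) write out the corresponding unrolled encoder and decoder. Operators on the full history are also studied by Zhou, Gao, and Li (2026). In system theory, weights with orthonormal rows are called input normal, and the unrolled encoder of a *stable* input normal system is known to have orthonormal rows (Mullhaupt & Riedel, 2001).

In this paper, we apply that point of view to Voegtlin's identity. Both errors turn out to be the variance lost in an orthogonal projection, and in both cases the variance kept is that of the state. The errors at individual depths are never computed. One matrix identity removes the need for stability, so no hypothesis is added.

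Voegtlin's paper contains one other theorem, which bounds the speed of the target followed during learning. For small gains, it is either vacuous or false, depending on how its hypothesis is read. We show this, and prove its conclusion under a spectral gap hypothesis. We keep his numbering: the speed bound is Theorem 1, and the identity, our main subject, is Theorem 2.

## 2. A linear recurrent network

Let $(x_t)_{t\in\mathbb Z}$ be a bounded, stationary, zero-mean series in $\mathbb R^n$, and let $0<\alpha<1$. We write $\langle\cdot\rangle$ for the stationary mean, $\operatorname{var}(u)=\langle\|u_t\|^2\rangle$, and $v=\operatorname{var}(x)$. The Frobenius norm is denoted by $\|\cdot\|_F$.

The state $y_t\in\mathbb R^m$ obeys

$$y_t=Wz_t,\qquad z_t=\begin{bmatrix}x_t\\ \sqrt\alpha\,y_{t-1}\end{bmatrix},\qquad W=[B,\ A].\tag{1}$$

Here $B$ and $A$ are the feed-forward and recurrent weights, which Voegtlin calls $\mathbf W_{\mathbf x}$ and $\mathbf W_{\mathbf y}$. Throughout, the rows of $W$ are orthonormal:

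$$WW^T=BB^T+AA^T=I.\tag{2}$$

In particular, $A$ has operator norm at most one. The unique bounded solution of (1) is therefore the stationary series

$$y_t=\sum_{k\ge0}\alpha^{k/2}A^kB\,x_{t-k}.\tag{3}$$

The one-step reconstruction error is

$$E=\langle\|z_t-W^TWz_t\|^2\rangle.\tag{4}$$

Section 3 concerns the learning target, and Section 4 the reconstruction of the past. The main result can be read from Section 4 and Appendix B alone.

## 3. Recursive PCA

Let $\Sigma=\langle z_tz_t^T\rangle$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_{n+m}$, and let $g=\lambda_m-\lambda_{m+1}$.

**Definition** (Voegtlin, 2005). A matrix $W$ satisfying (2) is a solution of *Recursive PCA* if its rows span an $m$-dimensional subspace of maximal variance of $z$.

### 3.1. A moving target

Put $P=W^TW$. When $g>0$, the subspace of maximal variance is unique, and we call the orthogonal projection $P^*$ onto it the *target*. Since $\Sigma$ depends on $W$, the target moves when the weights do.

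Voegtlin's ideal procedure selects a matrix $W^*$ nearest to $W$ among those with orthonormal rows and $W^{*T}W^*=P^*$. It then moves the weights in the direction $\delta W=W^*-W$. If orthonormality is restored after each step, the direction is the tangential part $\delta W=(W^*-W)(I-P)$. We allow both conventions, and write $\delta$ for the derivative in the direction $\delta W$.

**Theorem 1.** *If $g>0$, the steps of the ideal procedure satisfy*

$$\|\delta P^*\|_F\le\frac{v\sqrt{2\alpha}}{g\,(1-\alpha)(1-\sqrt\alpha)}\,\|\delta P\|_F.\tag{5}$$

*Hence, for all $K\in(0,1)$ and $g_0>0$, there is $\alpha_K>0$ such that $\|\delta P^*\|_F\le K\|\delta P\|_F$ whenever $\alpha\le\alpha_K$ and $g\ge g_0$.*

**Proof.** The proof is given in Appendix A. □

### 3.2. Role of the gap

Since $\|y_t\|\le\|z_t\|$ and $\operatorname{var}(z)=v+\alpha\operatorname{var}(y)$, we have

$$\operatorname{var}(y)\le\operatorname{var}(z)\le\frac v{1-\alpha}.\tag{6}$$

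As $\alpha\to0$, the matrix $\Sigma$ thus tends to $\operatorname{diag}(\langle x_tx_t^T\rangle,0)$, uniformly in $W$. If this limit has distinct $m$th and $(m+1)$th eigenvalues, the gap hypothesis holds for all weights and all small gains.

Voegtlin assumes a bound $\|\Sigma^{-1}\|\le C_2$ instead of a lower bound on $g$. His statement formally permits $\alpha_K=0$, but its content is that $\alpha_K>0$ when $K>0$. The assumption has two readings.

- If $C_2$ is independent of $\alpha$, then $1/C_2\le\lambda_{n+m}\le\alpha\operatorname{var}(y)$ and (6) force $\alpha\ge1/(1+C_2v)$. Any smaller $\alpha_K$ proves his statement, but only because no network with such a gain meets the assumption.
- If $C_2$ may depend on $\alpha$, the statement is false. Section A.4 gives a counterexample with two neurons and coin-toss input.

## 4. Recovering the past

We now turn to the main result. It uses (2) and nothing from Section 3.

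### 4.1. Reading the stack

Fix a time $t$. Starting from $\bar y_t=y_t$, past inputs are recovered by applying $W^T$ repeatedly:

$$\begin{bmatrix}\bar x_{t-k}\\ \sqrt\alpha\,\bar y_{t-k-1}\end{bmatrix}=W^T\bar y_{t-k},\qquad k\ge0.\tag{7}$$

In closed form,

$$\alpha^{k/2}\,\bar y_{t-k}=(A^k)^Ty_t,\qquad \alpha^{k/2}\,\bar x_{t-k}=(A^kB)^Ty_t.\tag{8}$$

### 4.2. The contextual error

Voegtlin's contextual mean-squared error is

$$E_\alpha=\sum_{k\ge0}\alpha^k\langle\|x_{t-k}-\bar x_{t-k}\|^2\rangle.\tag{9}$$

**Theorem 2** (Voegtlin, 2005). *For every $\alpha\in(0,1)$ and every $W$ with orthonormal rows, and in particular for every solution of Recursive PCA,*

$$E=(1-\alpha)E_\alpha.$$

**Proof.** The proof is given in Appendix B. □

The reason for the identity can be seen in (3) and (8): the matrices that decode the past are the transposes of those that encode it. The discounted past has variance $v/(1-\alpha)$, the state keeps $\operatorname{var}(y)$ of it, and $E_\alpha$ is the difference.

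## 5. Conclusion

We have obtained the following results.

- The whole stack acts as one orthogonal projection of the discounted past. This gives $E=(1-\alpha)E_\alpha$ for all orthonormal weights, with no assumption of stability, invertible covariance or optimality.
- For small gains, the target moves more slowly than the weights if the spectral gap is bounded below. Invertibility of the covariance does not suffice.

Both results concern given weights. We make no claim about the convergence of Oja's rule or the existence of solutions, and Theorem 2 depends on neither.

## Appendix A. Proof of Theorem 1

We follow Voegtlin's plan of passing through $\delta\Sigma$, with different estimates. Two standard facts justify the derivatives. The series (3) can be differentiated term by term as long as $\sqrt\alpha\|A\|<1$. The projection onto the $m$ leading eigenvectors of a symmetric matrix is a smooth function of that matrix where $\lambda_m>\lambda_{m+1}$ (Kato, 1966, Chapter II).

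### A.1. Motion of the target

Work in an orthonormal eigenbasis of $\Sigma$. Differentiating $(P^*)^2=P^*$ shows that the two diagonal blocks of $\delta P^*$ vanish. Differentiating $P^*\Sigma=\Sigma P^*$ gives $(\lambda_i-\lambda_j)\,\delta P^*_{ij}=\delta\Sigma_{ij}$ for $i\le m<j$. Hence

$$\|\delta P^*\|_F\le\|\delta\Sigma\|_F/g.\tag{A1}$$

This is the infinitesimal form of the bound of Davis and Kahan (1970). The gap plays the same role in self-consistent field iterations (see Bai, Li, & Lu, 2020).

### A.2. Motion of the covariance

Write $|u|=\langle\|u_t\|^2\rangle^{1/2}$. By (1), $\delta y_t=\delta W\,z_t+W\delta z_t$. Stationarity then gives

$$|\delta z|=\sqrt\alpha\,|\delta y|\le\sqrt\alpha\,\big(\|\delta W\|_F\,|z|+|\delta z|\big).$$

Solving for $|\delta z|$, and using the Cauchy–Schwarz inequality and (6), we obtain

$$\|\delta\Sigma\|_F\le2\,|z|\,|\delta z|\le\frac{2v\sqrt\alpha}{(1-\alpha)(1-\sqrt\alpha)}\,\|\delta W\|_F.\tag{A2}$$

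### A.3. Motion of the weights

Because $W^*$ is nearest to $W$, the identity matrix maximizes $\operatorname{tr}(OW^*W^T)$ over orthogonal matrices $O$. The first-order condition says that $W^*W^T$ is symmetric. So $S=\delta W\,W^T$, which is either $W^*W^T-I$ or $0$, is symmetric. From $\delta P=\delta W^TW+W^T\delta W$ we get

$$\|\delta P\|_F^2=2\|\delta W\|_F^2+2\operatorname{tr}(S^2)\ge2\|\delta W\|_F^2.\tag{A3}$$

Inequalities (A1)–(A3) give (5). For $g\ge g_0$, its coefficient tends to zero uniformly as $\alpha\to0$. □

### A.4. A counterexample without a uniform gap

Let $n=1$ and $m=2$, and let the $x_t$ be independent uniform signs. For $0<s<1$ and $c=\sqrt{1-s^2}$, take

$$W=\begin{bmatrix}s&c^2&cs\\0&s&-c\end{bmatrix}.$$

Then $\Sigma=\operatorname{diag}(1,\alpha G)$, where $G=\sum_{k\ge0}\alpha^kA^kB(A^kB)^T$. The vectors $B$ and $AB$ are linearly independent, so $\Sigma$ is invertible for every $\alpha\in(0,1)$.

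The matrix $G$ is smooth in $(\alpha,W)$. At $\alpha=0$ it equals $BB^T$, whose eigenvalues $s^2$ and $0$ are distinct. For small $\alpha>0$ the target is therefore unique. As $\alpha\to0$, it converges to $\operatorname{diag}(1,BB^T/\|B\|^2)$, together with its derivative in $W$. In this limit, $P^*=\operatorname{diag}(1,1,0)$ and

$$W^*=\frac1{1+s^2}\begin{bmatrix}2s&c^2&0\\-c^2&2s&0\end{bmatrix},\qquad W^*W^T=\frac1{1+s^2}\begin{bmatrix}2s^2+c^4&c^2s\\c^2s&2s^2\end{bmatrix}.$$

Indeed, the second matrix is symmetric positive definite, which identifies the first as the unique nearest choice.

The second coordinate of $\delta B$ is $-c^2/(1+s^2)$ for the full step and $-c^2$ for the tangential step. In both cases,

$$\|\delta P^*\|_F=\frac{\sqrt2\,|\delta B_2|}{s}\ge\frac{c^2}{\sqrt2\,s},\qquad \|\delta P\|_F\le2\|W^*-W\|_F\le4.$$

For $s=1/10$, the limiting ratio exceeds $1.7$. The target thus moves faster than $P$ for all sufficiently small $\alpha>0$.

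## Appendix B. Proof of Theorem 2

Let $H=[B,\ AB,\ A^2B,\ \dots]$, acting on square-summable sequences.

**Lemma.** *$H$ is bounded, and $HH^TH=H$.*

**Proof of the lemma.** Since $BB^T=I-AA^T$, the sum $\sum_{k<N}A^kB(A^kB)^T$ telescopes to $I-A^N(A^N)^T$. It increases with $N$ and is at most $I$. So $H$ is bounded, and $HH^T=I-Q$, where $Q=\lim A^N(A^N)^T$ is symmetric and satisfies $AQA^T=Q$. Using (2) and $\|A\|\le1$,

$$\begin{aligned}\|QB\|_F^2+\|QA-AQ\|_F^2&=\|QW\|_F^2-2\operatorname{tr}(QAQA^T)+\|AQ\|_F^2\\&=\|AQ\|_F^2-\|Q\|_F^2\ \le\ 0.\end{aligned}\tag{B1}$$

Thus $QB=0$ and $QA=AQ$. It follows that $QA^kB=0$ for all $k$, that is, $QH=0$. □

**Proof of the theorem.** Let $\xi_t=(\alpha^{k/2}x_{t-k})_{k\ge0}$ be the discounted past. By (3), $H\xi_t=y_t$. By (8), $H^Ty_t=(\alpha^{k/2}\bar x_{t-k})_{k\ge0}$. Therefore $E_\alpha=\langle\|\xi_t-H^TH\xi_t\|^2\rangle$.

Whenever $MM^TM=M$, expanding the square gives Pythagoras' relation

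$$\|u-M^TMu\|^2=\|u\|^2-\|Mu\|^2.$$

Apply it to $(M,u)=(H,\xi_t)$ and to $(M,u)=(W,z_t)$, and take means:

$$\begin{aligned}E_\alpha&=\operatorname{var}(\xi)-\operatorname{var}(y)=\frac v{1-\alpha}-\operatorname{var}(y),\\ E&=\operatorname{var}(z)-\operatorname{var}(y)=v-(1-\alpha)\operatorname{var}(y).\end{aligned}$$

The second line is $1-\alpha$ times the first. □

**Remarks.** The formula for $E$ is Eq. (16) of Voegtlin (2005), where it serves the numerical study of local minima. When $A^N\to0$, one has $Q=0$, and the lemma is the known property of input normal systems recalled in Section 1. The general case could also be deduced from the decomposition of a contraction into unitary and completely non-unitary parts (Sz.-Nagy & Foias, 1970). The computation (B1) avoids that theory. It adapts a familiar argument that the fixed points of a unital quantum channel commute with its Kraus operators (for this fact, see Arias, Gheondea, & Gudder, 2002).

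The lemma also settles the limit omitted in the original proof. After $N$ substitutions, that proof leaves the remainder $\alpha^N\langle\|y_{t-N}-\bar y_{t-N}\|^2\rangle$. The factor $\alpha^N$ alone does not make it small, because each step of (7) divides by $\sqrt\alpha$. By (8), the remainder tends to $\langle y_t^TQy_t\rangle$, which is zero because $QH=0$.
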